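\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\unit}{\delta_{\emptyset}}
\newcommand{\ctg}{\vartriangleleft}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf An infill dichotomy for superpositions of spatio-temporal point processes}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
Under infill asymptotics, one observes the union of $n$ independent copies of a point process without knowing to which copy a point belongs. This paper determines when two models can be told apart from such data. For two laws whose likelihood ratio is bounded away from zero and infinity, we prove a dichotomy of Kakutani--Feldman--H\'ajek type: either the laws of the unions are mutually contiguous, or their total variation distance has limit superior one. The first case occurs exactly when changing the law of a \emph{single} copy moves the union by $O(1/n)$ in total variation. No moment, mixing or smoothness conditions are needed, and a variant of the criterion characterizes mutual contiguity for arbitrary laws. For processes built from single points and clusters of bounded size, the union is mutually contiguous with a Poisson process if and only if the pair correlation function is square integrable and the correlation function of each order $k\geq 3$ is in weak $L^{k/(k-1)}$. For standard Gibbs, determinantal and Cox models, only functions of the intensity can be estimated consistently.\\[0.1in]

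\noindent
{\em Keywords \& Phrases:} contiguity, convolution power, Fisher information, infill asymptotics, spatio-temporal point process, superposition.\\[0.1in]
}
\end{verse}

\section{Introduction}
\label{sec:introduction}

Patterns of fires, trees or disease cases are often recorded in a region that cannot be enlarged. A convenient large-sample theory for such data treats the pattern as the union $X_n$ of $n$ independent copies of a point process $Y$ and lets $n$ grow. This infill regime was used by \citet{Waagepetersen2008} for estimating functions and by \citet{Lieshout2020} for kernel estimators.

In this regime, \citet{LieshoutLu2022} proved consistency and asymptotic normality of logistic regression estimators for a log-linear intensity function. Their asymptotic covariance matrix involves the pair correlation function of $Y$, and they proposed to approximate it from the data. They also asked for an extension to Gibbs processes in the spirit of \citet{Baddeley2014}. Behind both points lies a more basic question. If the $n$ copies were observed separately, any two distinct laws of $Y$ could be told apart. Which laws can still be told apart when only the union is seen?

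For Gaussian random fields on a fixed domain, the corresponding question is answered by the dichotomy of \citet{Feldman1958} and \citet{Hajek1958}, which parallels that of \citet{Kakutani1948} for product measures. It is the foundation of infill asymptotics in geostatistics, where it decides which parameters are estimable \citep{Stein1999,Zhang2004}. We know of no counterpart for superpositions. The law of $X_n$ is neither Gaussian nor a product measure, and its likelihood is a sum over all allocations of the points to the copies.

Earlier work on superpositions mostly concerns approximation. Poisson limits hold when the copies are sparse \citep{Grigelionis1963,ChenXia2011}. Without sparsity, \citet{Cong2020} approximated $X_n$ in a Wasserstein distance, which does not control tests. The results closest to ours concern the broken sample problem, in which each copy is one pair of points and the null hypothesis is that the two are independent. There, \citet{BaiHsing2005} and \citet{Jiao2025} showed that consistent testing is impossible exactly when the likelihood ratio of the pair is square integrable and the maximal correlation is less than one. \citet{HanNilesWeed2024} bounded the divergence of a randomly permuted sample from an independent one. These works compare with a product measure and estimate the second moment of a permanent. Finally, zero-two laws \citep{Ornstein1970,Foguel1976} describe the effect of adding or changing one summand, but not of changing all $n$.

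In this paper, we compare two laws $P$ and $Q$ of $Y$, neither of which has to be close to a Poisson or product measure. Write $P^n$ for the law of $X_n$ under $P$, and $QP^{n-1}$ for its law when one copy is drawn from $Q$ instead. Our main result, Theorem~\ref{thm:dichotomy}, states that if $dQ/dP$ is bounded away from zero and infinity, then
\[
\limsup_{n\to\infty}\dtv(P^n,Q^n)<1
\quad\Longleftrightarrow\quad
\dtv(P^n,QP^{n-1})=O(1/n),
\]
and that in this case $P^n$ and $Q^n$ are mutually contiguous, with bounded Kullback--Leibler divergences. The condition on the right is linear in $Q-P$, which makes it possible to evaluate it. Theorem~\ref{thm:general} gives a linear criterion for mutual contiguity that needs no assumption on $P$ and $Q$ at all.

We proceed as follows. Section~\ref{sec:background} fixes the notation for convolutions, contiguity and moment measures. Section~\ref{sec:dichotomy} proves the criterion and the dichotomy. Section~\ref{sec:explicit} translates them into sharp integrability conditions on correlation functions and draws the consequences for estimation. Section~\ref{sec:conclusion} concludes.

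\section{Background and notation}
\label{sec:background}

Let $S$ be a Borel subset of $\mathbb{R}^d$, for instance a space-time window $W\times T$. A point pattern is a finite counting measure on $S$, and unions of patterns are counted with multiplicity. A \emph{law} is a probability measure on the space $\mathcal{N}$ of patterns (see, e.g., \citealp{Daley2003}). The letter $C$ denotes finite constants that do not depend on $n$.

\subsection{Infill asymptotic regime}

For finite real or complex measures $\nu,\nu'$ on $\mathcal{N}$, write $\nu\nu'$ for their convolution, that is, the image of $\nu\otimes\nu'$ under taking unions. With the norm $\|\nu\|=|\nu|(\mathcal{N})$, these measures form a commutative Banach algebra. Its unit $\unit$ is the law of the empty pattern. If $Y_1,Y_2,\dots$ are independent with law $P$, then $X_n=\bigcup_{i=1}^nY_i$ has law $P^n$. We put $\dtv(P,Q)=\|P-Q\|/2$. The use of convolution algebras for total variation bounds goes back to \citet{LeCam1960}; see also \citet{Roos2010}.

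For a finite positive measure $L$ on $\mathcal{N}$, the Poisson cluster process with cluster measure $L$ has law
\[
\CP(L)=\exp\left(L-\|L\|\unit\right).
\]
We regard a measure $\mu$ on $S$ also as a measure on one-point patterns. Thus $\Pi_t=\CP(t\mu)$ is the law of the Poisson process with intensity measure $t\mu$.

\subsection{Contiguity}

We need contiguity for signed measures. For a finite real measure $\nu$, a law $R$ and $M>0$, let
\[
e_M(\nu\mid R)=\|(|\nu|-MR)^+\|=\min\{\|\nu-\nu_1\|:|\nu_1|\leq MR\}.
\]
The minimum is attained by truncating the density of the absolutely continuous part of $\nu$, and then $|\nu_1|\leq|\nu|$. For sequences, set
\[
\sigma(\nu_n\mid R_n)=\lim_{M\to\infty}\limsup_{n\to\infty}e_M(\nu_n\mid R_n),
\]
and write $\nu_n\ctg R_n$ if this number is zero. When the $\nu_n$ are laws, this is ordinary contiguity: $R_n(A_n)\to0$ implies $\nu_n(A_n)\to0$. Furthermore, let $\|\nu\|_R$ be the $L^2(R)$-norm of $d\nu/dR$, and infinity if there is no density.

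\begin{lemma}
\label{lem:rules}
The following rules hold.
\begin{itemize}[itemsep=0.7pt]
\item[(i)] The map $(\nu_n)\mapsto\sigma(\nu_n\mid R_n)$ is subadditive and bounded by $\limsup\|\nu_n\|$. If $\nu_n\ctg R_n$, then $\sup_n\|\nu_n\|<\infty$. If $\nu_{n,k}\ctg R_n$ for each $k$ and $\sum_k\sup_n\|\nu_{n,k}\|<\infty$, then $\sum_k\nu_{n,k}\ctg R_n$.
\item[(ii)] For norm-bounded sequences,
\[
\sigma(\nu_n\nu_n'\mid R_nR_n')\leq\sigma(\nu_n\mid R_n)\limsup\|\nu_n'\|+\sigma(\nu_n'\mid R_n')\limsup\|\nu_n\|.
\]
\item[(iii)] If $\nu_n\ctg R_n$ and $R_n\ctg R_n'$, then $\nu_n\ctg R_n'$.
\item[(iv)] One has $\|\nu\|\leq\|\nu\|_R$, $e_M(\nu\mid R)\leq\|\nu\|_R^2/M$ and $\|\nu\nu'\|_{RR'}\leq\|\nu\|_R\|\nu'\|_{R'}$.
\item[(v)] Both $e_M(\nu\mid R)$ and $\|\nu\|_R^2$ are jointly convex in $(\nu,R)$, and neither increases when $\nu$ and $R$ are convolved with the same law.
\end{itemize}
\end{lemma}

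\begin{proof}
For (i), use $e_{2M}(\nu+\nu'\mid R)\leq e_M(\nu\mid R)+e_M(\nu'\mid R)$ and $e_M(\nu\mid R)\leq\|\nu\|\leq M+e_M(\nu\mid R)$, and split the series into a finite sum and a tail of small norm. For (ii), let $\nu_1,\nu_1'$ be the truncations of $\nu,\nu'$. Then $|\nu_1\nu_1'|\leq M^2RR'$ and $\nu\nu'-\nu_1\nu_1'=(\nu-\nu_1)\nu'+\nu_1(\nu'-\nu_1')$. Rule (iii) follows from $e_{MM'}(\nu\mid R')\leq e_M(\nu\mid R)+Me_{M'}(R\mid R')$. The first two bounds in (iv) are elementary. The third holds because the density of $\nu\nu'$ is the conditional expectation, given the union, of the product of the two densities. Finally, $(|x|-My)^+$ and $x^2/y$ are convex in $(x,y)$, and the second part of (v) follows from (iv) and the expression of $e_M$ as a minimum.
\end{proof}

Note that (ii) covers multiplication by bounded scalars, upon taking $R_n'=\unit$.

\begin{definition}
Two laws $P$ and $Q$ are \emph{infill equivalent}, written $P\approx Q$, if $P^n\ctg Q^n$ and $Q^n\ctg P^n$. They are \emph{separated} if $\limsup_n\dtv(P^n,Q^n)=1$.
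\end{definition}

Separation means that, along a subsequence, there are tests based on $X_n$ for which both error probabilities vanish. It rules out contiguity in either direction. If $P\approx Q$, an estimator that converges in probability to a constant under $P$ converges to the same constant under $Q$. This remains true if the estimator also uses an independent dummy process whose law is the same in both models.

\subsection{Moment measures}

Let $Q$ be a law with finite, non-zero intensity measure $\mu$. Its $k$-th factorial moment measure $\alpha_k$ gives the expected number of ordered $k$-tuples of different points in a Borel subset of $S^k$. Write $\mu^{\otimes k}$ for the product measure and $\|\cdot\|_p$ for the norm of $L^p(\mu^{\otimes k})$. When it exists, $g_k=d\alpha_k/d\mu^{\otimes k}$ is the correlation function of order $k$. Thus $g_1=1$, and $g_2$ is the pair correlation function.

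Let $\delta_u$ be the law of the fixed pattern $\{u\}$. For symmetric $f\in L^1(\mu^{\otimes k})$, define
\[
U_k(f)=\int_{S^k}f(u_1,\dots,u_k)\prod_{i=1}^k(\delta_{u_i}-\unit)\,d\mu^{\otimes k}.
\]
Expanding $\prod_{u\in Y}\{\unit+(\delta_u-\unit)\}$ and taking expectations gives
\begin{equation}
\label{e:expansion}
Q=\unit+\sum_{k\geq1}\frac{U_k(g_k)}{k!},
\end{equation}
provided that all $g_k$ exist and $\sum_k2^k\alpha_k(S^k)/k!<\infty$. By the multivariate Mecke formula, the density of $U_k(f)\Pi_t$ with respect to $\Pi_t$ is $t^{-k}$ times the $k$-fold Wiener--It\^o integral of $f$. That integral has second moment $k!\,t^k\|f\|_2^2$ when $f$ is square integrable \citep[Chapter~12]{LastPenrose2017}. Hence, for integrable and square integrable $f$ respectively,
\begin{equation}
\label{e:isometry}
\|U_k(f)\|\leq2^k\|f\|_1,\qquad\|U_k(f)\Pi_t\|_{\Pi_t}^2=k!\,t^{-k}\|f\|_2^2.
\end{equation}

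\section{Infill dichotomy for general point processes}
\label{sec:dichotomy}

The effect of changing one copy is measured by the following objects.

\begin{definition}
For a finite real measure $D$ and a law $P$, put $\Delta_n(D,P)=nDP^{n-1}$,
\[
a(D,P)=\sup_{n\geq1}\|\Delta_n(D,P)\|,\qquad b(D,P)=\sup_{n\geq1}\|\Delta_n(D,P)\|_{P^n},
\]
and let $\V(P)$ be the linear space of all $D$ for which $\Delta_n(D,P)\ctg P^n$.
\end{definition}

By Lemma~\ref{lem:rules}, $b(D,P)<\infty$ implies $D\in\V(P)$, which in turn implies $a(D,P)<\infty$. Suppose that $D=Q-P$ and that $q=dQ/dP$ exists. Then $\Delta_n(D,P)$ has density $n\E_P\{q(Y_1)-1\mid X_n\}$, which is the score at $s=0$ of the model $(P+sD)^n$. So $D\in\V(P)$ says that these scores are uniformly integrable, and
\[
I_n=\|\Delta_n(D,P)\|_{P^n}^2
\]
is the Fisher information about $s$ in $X_n$.

For a law $F$, let $\M(F)$ be the set of laws $P$ such that, for some $\epsilon,c,t>0$,
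\begin{equation}
\label{e:class}
\epsilon(\unit+F)\leq P\leq c\,\CP(tF).
\end{equation}
We prove the dichotomy under either of two conditions:
\begin{description}[itemsep=0.1pt]
\item[$(\mathcal{C}.1)$] There is a constant $c\geq1$ with $c^{-1}P\leq Q\leq cP$.
\item[$(\mathcal{C}.2)$] There is a law $F$ such that $P$ and $Q$ both belong to $\M(F)$.
\end{description}

Both conditions concern a single copy. They play the role of the equivalence of the factors in Kakutani's theorem, and some such condition is needed (cf.\ Remark~\ref{rem:parity}). Condition $(\mathcal{C}.2)$ allows unbounded likelihood ratios and hard cores. The set $\M(F)$ is convex and contains every $\CP(L)$ with $c^{-1}F\leq L\leq cF$. If $F$ is the law of one random point, it contains every locally stable Gibbs process, relative to $\CP(F)$, whose density is bounded away from zero on one-point patterns.

\subsection{From one copy to all copies}

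Our first lemma shows that bounds for a law pass to every mixture that contains it.

\begin{lemma}
\label{lem:monotone}
Let $P,Q$ be laws with $\epsilon P\leq Q$ for some $\epsilon>0$. Then $a(D,Q)\leq a(D,P)/\epsilon$ and $b(D,Q)\leq b(D,P)/\epsilon$ for every $D$, and $\V(P)\subset\V(Q)$.
\end{lemma}

\begin{proof}
Write $Q=\epsilon P+(1-\epsilon)R$ for a law $R$, and let $J$ be binomial with parameters $n$ and $\epsilon$. With $\Delta_0=0$, the binomial theorem and the identity $n\binom{n-1}{j-1}=j\binom nj$ give
\[
Q^n=\E\{P^JR^{n-J}\},\qquad\epsilon\Delta_n(D,Q)=\E\{\Delta_J(D,P)R^{n-J}\}.
\]
The two inequalities follow from the triangle inequality and Lemma~\ref{lem:rules}(v). Likewise,
\[
e_M(\epsilon\Delta_n(D,Q)\mid Q^n)\leq\E\,e_M(\Delta_J(D,P)\mid P^J).
\]
If $D\in\V(P)$, the random variable on the right is bounded by $a(D,P)$. Since $J\to\infty$ in probability, letting $n\to\infty$ and then $M\to\infty$ shows that $D\in\V(Q)$.
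\end{proof}

\begin{lemma}
\label{lem:series}
For $1\leq k\leq n$, put $\nu_{n,k}=\binom nkD^kP^{n-k}$. Then
\[
\|\nu_{n,k}\|\leq\{2e\,a(D,P)\}^k,\qquad\|\nu_{n,k}\|_{P^n}\leq\{2e\,b(D,P)\}^k.
\]
If $D\in\V(P)$ and $2e|s|\,a(D,P)<1$, then $(P+sD)^n\ctg P^n$.
\end{lemma}

\begin{proof}
Let $m=\lfloor n/k\rfloor\geq n/(2k)$. Then
\[
\nu_{n,k}=\binom nkm^{-k}\,\Delta_m(D,P)^kP^{n-km},\qquad\binom nkm^{-k}\leq(2e)^k.
\]
Both bounds follow by submultiplicativity. If $D\in\V(P)$, the same formula and Lemma~\ref{lem:rules}(ii) show that $\nu_{n,k}\ctg P^n$ for fixed $k$. Now apply Lemma~\ref{lem:rules}(i) to $(P+sD)^n=P^n+\sum_{k=1}^ns^k\nu_{n,k}$.
\end{proof}

Next, positivity turns a bound in $L^1$ into a bound in $L^2$. The pointwise step is a form of the inequality of \citet{Glaeser1963} for non-negative functions.

\begin{lemma}
\label{lem:fisher}
If $|D|\leq cP$ for some $c>0$, then $b(D,P)\leq\sqrt6\max\{c,4e\,a(D,P)\}$.
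\end{lemma}

\begin{proof}
Assume that $a(D,P)<\infty$ and set $\eta=1/\max\{c,4e\,a(D,P)\}$. Fix $n$, let $f_k$ be the density of $\nu_{n,k}$ with respect to $P^n$, and put $H=\sum_{k=2}^n\eta^k|f_k|$. By Lemma~\ref{lem:series}, $\int H\,dP^n\leq1/2$.

For $|t|\leq1$, the measure $P+t\eta D$ is positive, and so is its $n$-th power. Consequently, outside a single $P^n$-null set,
\[
0\leq1+\sum_{k=1}^n(t\eta)^kf_k\leq1+t\eta f_1+t^2H
\]
for all rational $t\in[-1,1]$, and by continuity for all $t\in[-1,1]$. The choice $t=-\mathrm{sign}(f_1)(1+H)^{-1/2}$ yields $\eta|f_1|\leq2(1+H)^{1/2}$. Therefore $\eta^2\int f_1^2\,dP^n\leq6$. Since $\nu_{n,1}=\Delta_n(D,P)$, the claim follows.
\end{proof}

\subsection{From all copies to one copy}

The converse direction rests on two lemmas. According to the first, the $n-1$ unchanged copies may be replaced by any contiguous background.

\begin{lemma}
\label{lem:background}
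Let $A_m$ be laws such that $A_m\ctg P^m$ and $(m+1)DA_m\ctg P^{m+1}$. Then $D\in\V(P)$.
\end{lemma}

\begin{proof}
Write $B_m=(m+1)DA_m$ and $\Delta_n=\Delta_n(D,P)$. Choose $M,m_0\geq1$ such that $e_M(A_m\mid P^m)\leq1/4$ for $m\geq m_0$. For such $m$, the measure $E_m=P^m-A_m/M$ has total mass $1-1/M$, and its negative part has mass at most $1/(4M)$. Thus
\[
\|E_m\|\leq\rho:=1-1/(2M).
\]
Fix an integer $\ell\geq1$ with $(\ell+1)\rho^\ell\leq1/2$. Factorizing a difference of $\ell$-th powers, we obtain
\[
P^{\ell m}=A_mG_m+E_m^\ell,\qquad G_m=\frac1M\sum_{i=0}^{\ell-1}E_m^iP^{(\ell-1-i)m}.
\]
Here $\|G_m\|\leq2$. Since $E_m\ctg P^m$, Lemma~\ref{lem:rules} gives $G_m\ctg P^{(\ell-1)m}$ and $E_m^\ell\ctg P^{\ell m}$.

For large $n$, write $n-1=(\ell+1)m+r$ with $0\leq r\leq\ell$ and $m\geq m_0$. Then
\begin{equation}
\label{e:recursion}
\Delta_n=\frac{n}{m+1}\left\{B_mG_mP^{m+r}+E_m^\ell\Delta_{m+1}P^r\right\},\qquad\frac n{m+1}\leq\ell+1.
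\end{equation}
Firstly, take norms in (\ref{e:recursion}) to get $\|\Delta_n\|\leq C+\|\Delta_{m+1}\|/2$. As $m+1<n$, induction shows that $\|\Delta_n\|$ is bounded. In particular, $\sigma_*=\sigma(\Delta_n\mid P^n)$ is finite.

Secondly, apply Lemma~\ref{lem:rules}(i)--(ii) to (\ref{e:recursion}), noting that $m\to\infty$ with $n$. The first term in braces contributes zero, because $(m+1)+(\ell-1)m+m+r=n$. The second contributes at most $\rho^\ell\sigma_*$. Hence $\sigma_*\leq(\ell+1)\rho^\ell\sigma_*\leq\sigma_*/2$, so that $\sigma_*=0$.
\end{proof}

The second lemma extracts the rate $1/n$ from the mere absence of separation. It is a version for two commuting sequences of the theorems of \citet{Beurling1970} and \citet{Kato1970}, by which an operator semigroup is holomorphic if its distance from the identity stays away from two for small times. From Kato we borrow the idea of treating a frequency $\omega$ with a step of length about $\pi/|\omega|$.

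\begin{lemma}
\label{lem:kato}
If the laws $P$ and $Q$ are not separated, then $a(Q-P,R)<\infty$ for $R=(P+Q)/2$.
\end{lemma}

\begin{proof}
Choose $\theta\in[1/2,1)$ and an integer $h_0\geq1$ such that $\|Q^h-P^h\|\leq2\theta$ for $h\geq h_0$. Then choose $0<\omega_0\leq\pi/h_0$ with $\cos(\omega_0/2)>\theta$, and set $\kappa=\theta/\cos(\omega_0/2)<1$. The constants below depend only on $\theta$ and $\omega_0$.

For a complex polynomial $p(z)=\sum_jp_jz^j$ of degree at most $N$, define
\[
p[N]=\sum_jp_jQ^jP^{N-j},\qquad|p|_1=\sum_j|p_j|.
\]
Then $(pq)[N+N']=p[N]\,q[N']$. Moreover, $\|p[N]\|$ is at most $|p|_1$ and does not increase with $N$. Fix $n\geq2$ and let
\[
\varphi(z)=\Bigl(\sum_{j=0}^{4n-1}z^j\Bigr)\Bigl(\frac1n\sum_{j=0}^{n-1}z^j\Bigr)^2,\qquad\varphi_\omega(z)=\varphi(e^{i\omega}z).
\]
The degree of $\varphi$ is less than $6n$, $|\varphi|_1=4n$, and the coefficient of $z^j$ equals one for $2n-2\leq j\leq4n-1$. Multiplying each of the three sums by $1-z^h$ leaves at most $2h$ terms in each, so
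\begin{equation}
\label{e:window}
|(1-z^h)^3\varphi|_1\leq8h^3/n^2.
\end{equation}

Firstly, we prove that
\begin{equation}
\label{e:frequency}
\|\varphi_\omega[9n]\|\leq C\min\{n,\,n^{-2}|\omega|^{-3}\}\qquad\text{for }0<|\omega|\leq\omega_0.
\end{equation}
The bound $4n$ holds for every $\omega$. Put $h=\lfloor\pi/|\omega|\rfloor\geq h_0$. It remains to obtain the bound $Ch^3/n^2$, for which we may assume $h\leq n$. With $\zeta=e^{i\omega h}$, we have $|1-\zeta|\geq2\cos(\omega_0/2)>1$. The polynomial
\[
\psi(z)=\frac{\zeta(z^h-1)}{1-\zeta}\qquad\text{satisfies}\qquad\|\psi[h]\|\leq\kappa,\quad1-\psi(z)=\frac{1-(e^{i\omega}z)^h}{1-\zeta}.
\]
Thus (\ref{e:window}) gives $|(1-\psi)^3\varphi_\omega|_1\leq8h^3/n^2$. Let $k=\lfloor n/h\rfloor$ and $\chi=1+\psi+\dots+\psi^{k-1}$, so that $\|\chi[(k-1)h]\|\leq1/(1-\kappa)$. Since $\chi(1-\psi)=1-\psi^k$,
\[
\varphi_\omega=\chi^3(1-\psi)^3\varphi_\omega+\psi^k(3-3\psi^k+\psi^{2k})\varphi_\omega.
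\]
Both terms have degree at most $9n$. Therefore
\[
\|\varphi_\omega[9n]\|\leq\frac{8h^3}{(1-\kappa)^3n^2}+28n\kappa^k.
\]
As $\kappa^k\leq C(k+1)^{-3}\leq C(h/n)^3$, this proves (\ref{e:frequency}).

Secondly, consider $p(z)=z^{2n}(z-1)\{(1+z)/2\}^n$. Its non-zero coefficients have indices between $2n$ and $3n+1$, where those of $\varphi$ equal one. Hence
\[
p(z)=\frac1{2\pi}\int_{-\pi}^\pi p(e^{-i\omega})\varphi_\omega(z)\,d\omega,\qquad|p(e^{-i\omega})|\leq|\omega|\cos^n(\omega/2).
\]
Using (\ref{e:frequency}) for $|\omega|\leq\omega_0$ and the bound $4n$ elsewhere, we find
\[
\|p[9n]\|\leq C\int_0^\infty\omega\min\{n,n^{-2}\omega^{-3}\}\,d\omega+Cn\cos^n(\omega_0/2)\leq\frac Cn.
\]

Finally, with $D=Q-P$, we have $p[9n]=DR^nQ^{2n}P^{6n-1}$. Also $R^{20n}=\E\{Q^JP^{20n-J}\}$, where $J$ is binomial with parameters $20n$ and $1/2$. If $|J-10n|\leq4n$, then $Q^JP^{20n-J}$ is the convolution of $Q^{2n}P^{6n-1}$ with a law. By Chebyshev's inequality, the complementary event has probability at most $C/n$. Thus $\|DR^{21n}\|\leq C/n$. Since $\|DR^m\|$ does not increase with $m$, the lemma follows.
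\end{proof}

\subsection{The dichotomy}

We first state what holds without any condition.

\begin{theorem}
\label{thm:general}
Let $P$ and $Q$ be arbitrary laws, and put $P_s=(1-s)P+sQ$.
\begin{itemize}[itemsep=0.7pt]
\item[(i)] $P\approx Q$ if and only if $Q-P\in\V(P)\cap\V(Q)$.
\item[(ii)] If $P$ and $Q$ are not separated, then $Q-P\in\V(P_{1/2})$ and $P_s\approx P_t$ for all $s,t\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D=Q-P$. We claim that, for $r\in[0,1]$ and $s\in(0,1)$,
\begin{equation}
\label{e:chain}
D\in\V(P_r)\quad\Longrightarrow\quad P_s\approx P_r.
\end{equation}
Indeed, there is an $\epsilon>0$ such that $\epsilon P_r\leq P_t$ for every $t$ in the closed interval between $r$ and $s$. By Lemma~\ref{lem:monotone}, $D\in\V(P_t)$ and $a(D,P_t)\leq a(D,P_r)/\epsilon$ on that interval. By Lemma~\ref{lem:series}, $P_{t'}^n\ctg P_t^n$ whenever $t,t'$ lie in the interval and $2e|t-t'|\,a(D,P_r)<\epsilon$. Finitely many such steps prove (\ref{e:chain}).

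If $D\in\V(P)\cap\V(Q)$, then $P\approx P_{1/2}\approx Q$ by (\ref{e:chain}). Conversely, suppose that $Q^n\ctg P^n$ and set
\[
A_m=\frac1{m+1}\sum_{j=0}^mQ^jP^{m-j}.
\]
By Lemma~\ref{lem:rules}(v), $e_M(A_m\mid P^m)$ is at most the average of $e_M(Q^j\mid P^j)$ over $0\leq j\leq m$, so $A_m\ctg P^m$. Furthermore, $(m+1)DA_m=Q^{m+1}-P^{m+1}\ctg P^{m+1}$. Lemma~\ref{lem:background} gives $D\in\V(P)$. Exchanging $P$ and $Q$ completes the proof of (i).

For (ii), Lemma~\ref{lem:kato} gives $a(D,P_{1/2})<\infty$. Since $|D|\leq2P_{1/2}$, Lemma~\ref{lem:fisher} gives $b(D,P_{1/2})<\infty$. Hence $D\in\V(P_{1/2})$, and (\ref{e:chain}) applies.
\end{proof}

One more lemma is needed for condition $(\mathcal{C}.2)$.

\begin{lemma}
\label{lem:class}
Let $F$ be a law and $B=(\unit+F)/2$. Then $\V(P)=\V(B)$ for every $P\in\M(F)$.
\end{lemma}

\begin{proof}
By (\ref{e:class}) and Lemma~\ref{lem:monotone}, $\V(B)\subset\V(P)\subset\V(\CP(tF))$. Let $D\in\V(\CP(tF))$, and put $j=\lfloor m/(2t)\rfloor$ and $A_m=\CP(tF)^j$. Both $A_m$ and $B^m$ have the form $\E\{F^N\}$. In the first case $N$ is Poisson with mean $m/2+O(1)$, and in the second it is binomial with parameters $m$ and $1/2$. By the local central limit theorem, any such sequence of Poisson distributions is contiguous to the binomial one. Hence $A_m\ctg B^m$ and, for the same reason,
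\[
(m+1)DA_m=\frac{m+1}{j+1}\,\Delta_{j+1}(D,\CP(tF))\ctg\CP(tF)^{j+1}\ctg B^{m+1}.
\]
Lemma~\ref{lem:background} shows that $D\in\V(B)$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:dichotomy}
Let $P$ and $Q$ satisfy $(\mathcal{C}.1)$ or $(\mathcal{C}.2)$. Then they are either separated or infill equivalent. More precisely, the following statements are equivalent:
\begin{itemize}[itemsep=0.7pt]
\item[(i)] $\limsup_n\dtv(P^n,Q^n)<1$;
\item[(ii)] $P^n$ and $Q^n$ are mutually contiguous;
\item[(iii)] $\dtv(P^n,QP^{n-1})=O(1/n)$.
\end{itemize}
Under $(\mathcal{C}.1)$, they are also equivalent to each of the following:
\begin{itemize}[itemsep=0.7pt]
\item[(iv)] the Fisher information $I_n$ is bounded in $n$;
\item[(v)] the Kullback--Leibler divergences $\KL(Q^n\|P^n)$ and $\KL(P^n\|Q^n)$ are bounded in $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D=Q-P$, so that (iii) reads $a(D,P)<\infty$. The spaces $\V(P)$, $\V(Q)$ and $\V(P_{1/2})$ coincide, by Lemma~\ref{lem:monotone} under $(\mathcal{C}.1)$ and by Lemma~\ref{lem:class} under $(\mathcal{C}.2)$. By Theorem~\ref{thm:general}(i), statement (ii) holds if and only if $D$ lies in this common space.

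Thus (ii) implies (iii), and it clearly implies (i). By Theorem~\ref{thm:general}(ii), (i) implies (ii). If (iii) holds, then $a(D,P_{1/2})<\infty$ by Lemma~\ref{lem:monotone}, so $D\in\V(P_{1/2})$ by Lemma~\ref{lem:fisher}, and (ii) follows.

Now assume $(\mathcal{C}.1)$. Then $|D|\leq cP$, so (iii) implies (iv) by Lemma~\ref{lem:fisher}. Suppose that (iv) holds. Since $P_t\geq P/c$, Lemma~\ref{lem:monotone} gives $b(D,P_t)\leq c\,b(D,P)$ for $t\in[0,1]$. Take a positive integer $k\geq4ec\,b(D,P)$. For $t,t'\in[0,1]$ with $|t-t'|\leq1/k$, Lemma~\ref{lem:series} shows that $\|P_{t'}^n\|_{P_t^n}\leq2$. By the Cauchy--Schwarz inequality, $P_{t'}^n(A)\leq2P_t^n(A)^{1/2}$. After $k$ steps we obtain, with $\gamma=2^{-k}$,
\[
Q^n(A)\leq4P^n(A)^\gamma\qquad\text{for all $n$ and all events $A$.}
\]
For $A=\{\log(dQ^n/dP^n)>y\}$, Markov's inequality bounds the right-hand side by $4e^{-\gamma y}$. Integrating over $y>0$ gives $\KL(Q^n\|P^n)\leq4/\gamma$. The same argument applies in the other direction, which proves (v). Finally, (v) implies (ii) by the standard inequality $Q^n(A)\log\{1/P^n(A)\}\leq\KL(Q^n\|P^n)+\log2$.
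\end{proof}

\begin{remark}
\label{rem:parity}
The dichotomy fails for arbitrary laws. Let the points be independent and uniform on a window. Let their number be $0$ or $2$ with equal probabilities under $P$, and binomial with parameters $2$ and $1/2$ under $Q$. The local central limit theorem gives $P^n\ctg Q^n$, so the laws are not separated. They are not infill equivalent either, because an odd total has probability $0$ under $P^n$ and $1/2$ under $Q^n$.
\end{remark}

\begin{remark}
This section used only that $\mathcal{N}$ is a commutative semigroup with a neutral element and measurable addition. Its theorems therefore hold equally for sums of independent random measures or random elements of a separable Banach space, and for unions of independent random closed sets.
\end{remark}

\section{Explicit criteria for infill equivalence}
\label{sec:explicit}

By the law of large numbers, two laws with different finite intensity measures are separated. We therefore fix a finite, non-zero intensity measure $\mu$, for example $\mu(du)=\lambda(u)\,du$, and ask what else can be learnt from $X_n$. We use two further conditions on a law $Q$:
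\begin{description}[itemsep=0.1pt]
\item[$(\mathcal{C}.3)$] $Q$ has intensity measure $\mu$, and $Q\geq\epsilon(\unit+\mu)$ for some $\epsilon>0$.
\item[$(\mathcal{C}.4)$] $Q\in\M(F)$ for a law $F$ on patterns of at most $K$ points, where $2\leq K<\infty$.
\end{description}

Condition $(\mathcal{C}.3)$ says that a copy may be empty or consist of one point, anywhere in the window. It excludes lattice effects such as that in Remark~\ref{rem:parity}. Condition $(\mathcal{C}.4)$ holds for all Poisson cluster processes with clusters of at most $K$ points. Under $(\mathcal{C}.3)$, it also holds, with $F=Q$, for all processes with at most $K$ points. Neither condition requires $Q$ to have a density.

\subsection{Equivalence to a Poisson point process}

Under $(\mathcal{C}.3)$, Lemmas~\ref{lem:monotone} and~\ref{lem:class}, with $F=\mu/\mu(S)$, show that $\V(\Pi_1)\subset\V(Q)$. Theorem~\ref{thm:general}(i) then reduces to
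\begin{equation}
\label{e:poisson}
Q\approx\Pi_1\quad\Longleftrightarrow\quad Q-\Pi_1\in\V(\Pi_1).
\end{equation}
Moreover, $\Pi_n\ctg\Pi_{n+1}$, so $D\in\V(\Pi_1)$ as soon as $nD\Pi_n\ctg\Pi_n$.

Let $w_k\in[0,\infty]$ be the infimum of the constants $w$ such that
\[
\alpha_k(A)\leq w\,\mu^{\otimes k}(A)^{1/k}\qquad\text{for all Borel sets }A\subset S^k.
\]
For $k\geq2$, finiteness of $w_k$ means that $g_k$ exists and lies in weak $L^{k/(k-1)}$, that is, $\mu^{\otimes k}(g_k>s)=O(s^{-k/(k-1)})$ as $s\to\infty$. By H\"older's inequality, $w_k\leq\|g_k\|_{k/(k-1)}$.

\begin{lemma}
\label{lem:sufficient}
Let $Q$ have intensity measure $\mu$, and suppose that
\begin{equation}
\label{e:summable}
\|g_2\|_2<\infty,\qquad\sum_{k\geq3}\frac{k2^kw_k}{k!}<\infty.
\end{equation}
Then $Q-\unit-U_1(1)\in\V(\Pi_1)$. If $(\mathcal{C}.3)$ holds as well, then $Q\approx\Pi_1$.
\end{lemma}

\begin{proof}
Since $\alpha_k(S^k)\leq w_k\mu(S)$, the expansion (\ref{e:expansion}) is valid. Put $\nu_{n,k}=nU_k(g_k)\Pi_n/k!$. We must show that $\sum_{k\geq2}\nu_{n,k}\ctg\Pi_n$. By (\ref{e:isometry}), $\|\nu_{n,2}\|_{\Pi_n}=\|g_2\|_2/\sqrt2$, so $\nu_{n,2}\ctg\Pi_n$.

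Let $k\geq3$ with $w_k>0$. Combining the definition of $w_k$ with $\mu^{\otimes k}(g_k>s)\leq\alpha_k(g_k>s)/s$ gives $\alpha_k(g_k>s)\leq w_k(w_k/s)^{1/(k-1)}$. For $\tau>0$ and $s=w_k(\tau n)^{k-1}$, it follows that
\[
\int_{g_k>s}g_k\,d\mu^{\otimes k}\leq\frac{w_k}{\tau n},\qquad
\int_{g_k\leq s}g_k^2\,d\mu^{\otimes k}\leq\int_0^s\alpha_k(g_k>y)\,dy\leq2w_k^2(\tau n)^{k-2}.
\]
Split $g_k$ at the level $s$ and use (\ref{e:isometry}). This gives $\nu_{n,k}=\nu'+\nu''$ with
\[
\|\nu'\|_{\Pi_n}\leq\frac{\sqrt2\,w_k\tau^{(k-2)/2}}{\sqrt{k!}},\qquad\|\nu''\|\leq\frac{2^kw_k}{\tau\,k!},
\]
uniformly in $n$. As $\tau$ may be arbitrarily large, $\nu_{n,k}\ctg\Pi_n$. The choice $\tau=1/k$, together with $k!\leq k^k$, shows that $\|\nu_{n,k}\|\leq k(2^k+\sqrt2)w_k/k!$. Lemma~\ref{lem:rules}(i) now proves the first claim.

The law $\Pi_1$ itself satisfies (\ref{e:summable}), with $w_k=\mu(S)^{k-1}$. By subtraction, $Q-\Pi_1\in\V(\Pi_1)$, and (\ref{e:poisson}) proves the second claim.
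\end{proof}

The necessary conditions come from two simple tests. The histogram argument in part (ii) below is the one used by \citet{Jiao2025} for broken samples.

\begin{lemma}
\label{lem:necessary}
Let $P$ and $Q$ have intensity measure $\mu$, and suppose that they are not separated.
\begin{itemize}[itemsep=0.7pt]
\item[(i)] If $P=\Pi_1$, then the $Q$-probability that the pattern contains a $k$-tuple in $A\subset S^k$ is at most $C_k\mu^{\otimes k}(A)^{1/k}$, where $C_k$ does not depend on $A$.
\item[(ii)] Suppose that the second factorial moment measures $\alpha_2^P,\alpha_2^Q$ are finite, and that for some $c$ and all simple functions $f$ the $P$-variance of $\sum_{u\in Y}f(u)$ lies between $c^{-1}\|f\|_2^2$ and $c\|f\|_2^2$. Then $\alpha_2^Q-\alpha_2^P$ has a density in $L^2(\mu^{\otimes2})$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\eta>0$ and $n_0\geq1$ such that $\dtv(P^n,Q^n)\leq1-2\eta$ for $n\geq n_0$.

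For (i), denote the probability by $p$. Suppose that $n\geq n_0$ and $n^k\mu^{\otimes k}(A)\leq\eta$. The union contains a $k$-tuple in $A$ with probability at most $\eta$ under $\Pi_n$, and at least $1-e^{-np}$ under $Q^n$. Hence $p\leq\log(1/\eta)/n$. Take the largest such $n$, or let $n\to\infty$ if $A$ is a null set. If there is no such $n$, then $\mu^{\otimes k}(A)>\eta n_0^{-k}$ and the bound is trivial.

For (ii), take a finite Borel partition of $S$, discard its $\mu$-null cells and call the others $B_i$. The vector with entries $\{X_n(B_i)-n\mu(B_i)\}/\{n\mu(B_i)\}^{1/2}$ converges in distribution to $N(0,\Sigma)$ under $P$ and to $N(0,\Sigma+\Gamma)$ under $Q$. Here the eigenvalues of $\Sigma$ lie in $[c^{-1},c]$, and
\[
\Gamma_{ij}=\frac{(\alpha_2^Q-\alpha_2^P)(B_i\times B_j)}{\{\mu(B_i)\mu(B_j)\}^{1/2}}.
\]
Total variation distance is lower semicontinuous under weak convergence, so the two limits are at distance at most $1-2\eta$. Their Hellinger affinity is therefore at least $2\eta$. In terms of the eigenvalues $\gamma_i$ of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$, this reads
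\[
\prod_i\left(\frac{2\sqrt{1+\gamma_i}}{2+\gamma_i}\right)^{1/2}\geq2\eta.
\]
Every factor is at most one, so the $\gamma_i$ lie in a compact subset of $(-1,\infty)$ that depends only on $\eta$. On that set, minus the logarithm of a factor is at least a constant times $\gamma_i^2$. Thus $\sum_{i,j}\Gamma_{ij}^2\leq c^2\sum_i\gamma_i^2$ is bounded uniformly over partitions.

This sum is the squared $L^2(\mu^{\otimes2})$-norm of the density of $\alpha_2^Q-\alpha_2^P$ on the finite $\sigma$-algebra generated by the sets $B_i\times B_j$. Along a refining sequence of partitions that generates the Borel sets, these densities form an $L^2$-bounded martingale. Its limit is the required density.
\end{proof}

The next theorem identifies the interactions that survive superposition.

\begin{theorem}
\label{thm:explicit}
Let $Q$ satisfy $(\mathcal{C}.3)$ and $(\mathcal{C}.4)$. Then $Q^n$ is mutually contiguous with the Poisson process of intensity measure $n\mu$ if and only if $g_2,\dots,g_K$ exist and
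\begin{equation}
\label{e:criterion}
g_2\in L^2(\mu^{\otimes2}),\qquad g_k\in\text{weak }L^{k/(k-1)}(\mu^{\otimes k})\quad\text{for }3\leq k\leq K.
\end{equation}
Otherwise, $Q$ and $\Pi_1$ are separated.
\end{theorem}

\begin{proof}
Let $\beta_j$ be the factorial moment measures of $F$, which vanish for $j>K$. By (\ref{e:class}) and the moment formula for Poisson cluster processes,
\begin{equation}
\label{e:partitions}
\epsilon\beta_k\leq\alpha_k\leq c\sum_\pi t^{|\pi|}\bigotimes_{J\in\pi}\beta_{|J|}.
\end{equation}
Here $\pi$ runs through the partitions of $\{1,\dots,k\}$ into blocks of size at most $K$, and the factor for $J$ acts on the coordinates in $J$. Consider the property
\begin{equation}
\label{e:clusters}
\beta_j(A)\leq C\mu^{\otimes j}(A)^{1/j}\qquad\text{for $2\leq j\leq K$ and all Borel sets $A\subset S^j$.}
\end{equation}

Firstly, we show that (\ref{e:clusters}) implies convergence of the series in (\ref{e:summable}). The density of $\beta_1$ is at most $1/\epsilon$. For $2\leq j\leq K$, the density of $\beta_j$ is in weak $L^{j/(j-1)}$, hence in $L^{(j+1)/j}$. As $\mu$ is finite, the $L^{k/(k-1)}$-norms of these densities are bounded by a constant $C'$, uniformly over $1\leq j\leq K$ and $k>j$. By H\"older's inequality, a partition with at least two blocks contributes at most $c(tC')^{|\pi|}$ to $w_k$. The partition with one block occurs only for $k\leq K$, and its contribution is finite by (\ref{e:clusters}). The series then converges because
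\[
\sum_{k\geq0}\frac{x^k}{k!}\sum_\pi(tC')^{|\pi|}=\exp\Bigl(tC'\sum_{j=1}^K\frac{x^j}{j!}\Bigr)
\]
is an entire function of $x$.

Secondly, suppose that (\ref{e:criterion}) holds. The left inequality in (\ref{e:partitions}) gives (\ref{e:clusters}), so $Q\approx\Pi_1$ by Lemma~\ref{lem:sufficient}.

Finally, suppose that $Q$ and $\Pi_1$ are not separated. A pattern drawn from $F$ has at most $K^j$ ordered $j$-tuples, and $\epsilon F\leq Q$. Thus Lemma~\ref{lem:necessary}(i) gives (\ref{e:clusters}), and by the first step $w_k<\infty$ for all $k\geq3$. Since $\alpha_2$ is finite by (\ref{e:partitions}), Lemma~\ref{lem:necessary}(ii) gives $g_2-1\in L^2(\mu^{\otimes2})$. Hence (\ref{e:criterion}) holds.
\end{proof}

\begin{remark}
The pair correlation function alone does not decide the matter. On $S=[0,1)$, take a Poisson cluster process whose clusters are uniform single points and triples. Let the triples have density proportional to $\langle u_1+u_2+u_3\rangle^{-\beta}$, where $\langle\cdot\rangle$ is the fractional part and $0<\beta<1$. The intensity and $g_2$ are constant. Nevertheless, the process is infill equivalent to a Poisson process if and only if $\beta\leq2/3$.
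\end{remark}

\begin{remark}
\label{rem:limsup}
The limit superior in the definition of separation cannot be replaced by a limit, even under $(\mathcal{C}.1)$. Let $\Pi_t$ and $U_3$ refer to Lebesgue measure on $[0,1)$, and put $a_j=2^{-(j+2)!}$. Let $H$ be the law of three independent uniform points, and $H_j$ the same law conditioned on $\langle u_1+u_2+u_3\rangle<a_j^4$. Put $G=\sum_{j\geq1}a_j(H_j-H)$, $P=\Pi_1(H+G)$ and $Q=\Pi_1(H+2G)$. Then $(\mathcal{C}.1)$ holds with $c=2$. The points of $H_j$ are pairwise independent, so $H_j-H=U_3(f_j)$ with $\|f_j\|_2\leq a_j^{-2}$. By telescoping and (\ref{e:isometry}),
\[
\|Q^n-P^n\|\leq n\|G\Pi_n\|\leq\sum_j\min\{2na_j,\ \sqrt6\,a_j^{-1}n^{-1/2}\},
\]
which tends to zero along $n=a_i^{-3}$. Along $n=i/a_i$, count the unordered triples in $X_n$ with $\langle u_1+u_2+u_3\rangle<a_i^4$. Those drawn from $H_i$ give a binomial count with mean $i$ under $P$ and $2i$ under $Q$. The expected number of all others is $O(n^3a_i^4+na_{i+1}+na_i^4/a_{i-1}^3)=o(1)$. So the total variation distance tends to one along this sequence.
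\end{remark}

\subsection{Equivalence of two Gauss--Poisson point processes}

Two laws that are both separated from $\Pi_1$ can still be infill equivalent to each other. We illustrate this with Gauss--Poisson processes, that is, Poisson cluster processes whose clusters have one or two points.

\begin{theorem}
\label{thm:gauss}
Let $P=\CP(L)$ and $Q=\CP(L')$ be Gauss--Poisson processes with intensity measure $\mu$, and suppose that $L,L'\geq\epsilon\mu$ for some $\epsilon>0$. If $\alpha_2^Q-\alpha_2^P$ has a density $f\in L^2(\mu^{\otimes2})$, then $P\approx Q$. Otherwise, $P$ and $Q$ are separated.
\end{theorem}

\begin{proof}
For a simple function $\phi$, the $P$-variance of $\sum_{u\in Y}\phi(u)$ is $\int\{\sum_{u\in y}\phi(u)\}^2L(dy)$. It lies between $\epsilon\|\phi\|_2^2$ and $2\|\phi\|_2^2$, so the second claim follows from Lemma~\ref{lem:necessary}(ii).

For the first, put $R_s=\CP((1-s)L+sL')$. The second factorial moment measure of $L$ is $\alpha_2^P-\mu^{\otimes2}$, and similarly for $L'$. Expanding each cluster as in (\ref{e:expansion}) therefore gives
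\[
G:=(L'-\|L'\|\unit)-(L-\|L\|\unit)=U_2(f)/2,\qquad R_t^n=\exp\{(t-s)nG\}R_s^n.
\]
Now $R_s^n$ is the convolution of $(\Pi_{\epsilon n/k})^k$ with a law. By (\ref{e:isometry}) and Lemma~\ref{lem:rules}(iv),
\[
\frac1{k!}\|(nG)^kR_s^n\|_{R_s^n}\leq\frac1{k!}\left(\frac{k\|f\|_2}{\sqrt2\,\epsilon}\right)^k\leq\left(\frac{e\|f\|_2}{\epsilon}\right)^k.
\]
Hence $\|R_t^n\|_{R_s^n}\leq2$ whenever $2e|t-s|\,\|f\|_2\leq\epsilon$. Finitely many such steps connect $P$ and $Q$.
\end{proof}

\begin{remark}
Let $\mu$ be Lebesgue measure on a bounded open subset of $\mathbb{R}^d$, and fix $0<\beta<d$. Consider the Gauss--Poisson processes with
\[
g_2(u,v)=1+\xi\,\|u-v\|^{-\beta}\exp(-\|u-v\|/r),
\]
for those $\xi,r>0$ for which $\sup_u\int_S\{g_2(u,v)-1\}\,dv<1$. If $\beta<d/2$, they are all infill equivalent. If $d/2\leq\beta<d/2+1$, two of them are infill equivalent exactly when they have the same amplitude $\xi$, whatever their ranges $r$. If $\beta\geq d/2+1$, any two are separated. The middle case resembles the result of \citet{Zhang2004} for Mat\'ern random fields.
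\end{remark}

\subsection{Consequences for parameter estimation}

We return to the two questions raised by \citet{LieshoutLu2022}.

\begin{theorem}
\label{thm:models}
Each of the following processes is infill equivalent to the Poisson process with the same intensity measure $\mu$:
\begin{itemize}[itemsep=0.7pt]
\item[(i)] a Gibbs process with a hereditary density whose Papangelou conditional intensity satisfies $\lambda(u\mid x)\leq c\,\lambda(u\mid\emptyset)$, with $\lambda(\cdot\mid\emptyset)$ integrable;
\item[(ii)] a determinantal process whose kernel $\mathcal{K}$ is Hermitian, of trace class and of operator norm less than one;
\item[(iii)] a Cox process driven by $Z(u)\mu(du)$, where $\E Z(u)=1$ and $\sup_u\E Z(u)^2<\infty$.
\end{itemize}
Consequently, in any model made up of such processes, a parameter that can be estimated consistently from $X_n$ is a function of $\mu$ alone.
\end{theorem}

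\begin{proof}
For (i), let $p$ be the density with respect to the Poisson process $\Phi$ with intensity measure $\mu_0(du)=\lambda(u\mid\emptyset)\,du$. Then $p(\{u\})=p(\emptyset)>0$, and $p(x)\leq p(\emptyset)c^{|x|}$ for a pattern with $|x|$ points. The density of $\alpha_k$ with respect to $\mu_0^{\otimes k}$ is $\E\,p(\Phi\cup\{u_1,\dots,u_k\})\leq Cc^k$. For $k=1$, it is also at least $p(\emptyset)e^{-\mu_0(S)}$. Hence $\mu$ and $\mu_0$ are within constant factors of each other, $(\mathcal{C}.3)$ holds, and $g_k\leq C^k$. Lemma~\ref{lem:sufficient} applies.

For (ii), Hadamard's inequality gives $g_k\leq1$. The empty pattern has probability $\det(I-\mathcal{K})>0$. The density of one-point patterns is $\det(I-\mathcal{K})$ times the diagonal of $\mathcal{K}(I-\mathcal{K})^{-1}$, which dominates the diagonal of $\mathcal{K}$. Hence $(\mathcal{C}.3)$ holds, and Lemma~\ref{lem:sufficient} applies again.

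For (iii), the empty pattern has positive probability. By Jensen's inequality for the probability measure weighted by $Z(u)$, the $\mu$-density of one-point patterns satisfies
\[
\E\Bigl\{Z(u)\exp\Bigl(-\int_SZ\,d\mu\Bigr)\Bigr\}\geq\exp\Bigl\{-\mu(S)\sup_v\E Z(v)^2\Bigr\}.
\]
Thus $(\mathcal{C}.3)$ holds. Given $Z$, the process has law $\exp\{U_1(Z)\}$. By Taylor's formula,
\[
D:=Q-\unit-U_1(1)=\E\int_0^1(1-s)\,U_2(Z\otimes Z)\exp\{sU_1(Z)\}\,ds.
\]
For fixed $Z$ and $s$, (\ref{e:isometry}) and the Poisson likelihood ratio give
\[
\|nU_2(Z\otimes Z)\Pi_{n/2}\|_{\Pi_{n/2}}\leq3\|Z\|_2^2,\qquad
\|\exp\{sU_1(Z)\}\Pi_{n/2}\|_{\Pi_{n/2}}=\exp(s^2\|Z\|_2^2/n).
\]
Write $\Pi_n=\Pi_{n/2}\Pi_{n/2}$. The part of $nD\Pi_n$ that comes from $\{\|Z\|_2\leq M\}$ is then bounded in $\|\cdot\|_{\Pi_n}$, uniformly in $n$. The remaining part has norm at most $3\E\{\|Z\|_2^2\,1(\|Z\|_2>M)\}$, which vanishes as $M\to\infty$. Hence $D\in\V(\Pi_1)$. Subtracting the case $Z=1$ and using (\ref{e:poisson}) shows that $Q\approx\Pi_1$.

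The last statement follows because any two of these processes with the same intensity measure are infill equivalent.
\end{proof}

\begin{remark}
The asymptotic covariance matrix in \citet[Theorem~4.2]{LieshoutLu2022} depends on $g_2$. Suppose that a model contains two processes as in Theorem~\ref{thm:models} with equal intensities but different covariance matrices, such as a Poisson process and a suitable log-Gaussian Cox process. Then no statistic computed from $X_n$ and the dummy points estimates that matrix consistently. Their central limit theorem is not affected, but consistent standard errors require further information, for instance the labels of the copies.
\end{remark}

\begin{remark}
If the copies are Gibbs processes as in (i) and only their union is observed, interaction parameters can be estimated consistently only insofar as the intensity function determines them. For example, a homogeneous Strauss process on a rectangular window with periodic boundary conditions has constant intensity. It is therefore infill equivalent to a Poisson member of the same family, and no method estimates its interaction parameter consistently.
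\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We showed that infill equivalence of two point processes is decided by the effect of changing one copy out of $n$. For laws with a bounded likelihood ratio, and within each class $\M(F)$, the only alternative to equivalence is separation, and the dividing line is the rate $1/n$. For processes with clusters of bounded size, comparison with the Poisson process leads to the sharp integrability exponents $k/(k-1)$. For standard Gibbs, determinantal and Cox models, nothing beyond the intensity can be estimated consistently.

Two questions remain open. Without $(\mathcal{C}.4)$, the criterion (\ref{e:poisson}) is still exact, but the explicit conditions of Lemmas~\ref{lem:sufficient} and~\ref{lem:necessary} no longer match. In view of Remark~\ref{rem:limsup}, it would also be useful to characterize the pairs of laws for which $\dtv(P^n,Q^n)$ tends to one along the full sequence.

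\begin{thebibliography}{99}

\bibitem[Baddeley et~al.(2014)]{Baddeley2014}
A.~Baddeley, J.-F.~Coeurjolly, E.~Rubak and R.~Waagepetersen. Logistic regression for spatial Gibbs point processes. \emph{Biometrika}, 101:377--392, 2014.

\bibitem[Bai and Hsing(2005)]{BaiHsing2005}
Z.~Bai and T.~Hsing. The broken sample problem. \emph{Probability Theory and Related Fields}, 131:528--552, 2005.

\bibitem[Beurling(1970)]{Beurling1970}
A.~Beurling. On analytic extension of semigroups of operators. \emph{Journal of Functional Analysis}, 6:387--400, 1970.

\bibitem[Chen and Xia(2011)]{ChenXia2011}
L.H.Y.~Chen and A.~Xia. Poisson process approximation for dependent superposition of point processes. \emph{Bernoulli}, 17:530--544, 2011.

\bibitem[Cong et~al.(2020)]{Cong2020}
T.~Cong, A.~Xia and F.~Zhang. A large sample property in approximating the superposition of i.i.d.\ finite point processes. \emph{Stochastic Processes and their Applications}, 130, 2020. arXiv:1906.10008.

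\bibitem[Daley and Vere-Jones(2003)]{Daley2003}
D.J.~Daley and D.~Vere-Jones. \emph{An Introduction to the Theory of Point Processes, Volume I}. Springer, second edition, 2003.

\bibitem[Feldman(1958)]{Feldman1958}
J.~Feldman. Equivalence and perpendicularity of Gaussian processes. \emph{Pacific Journal of Mathematics}, 8:699--708, 1958.

\bibitem[Foguel(1976)]{Foguel1976}
S.R.~Foguel. More on the ``zero-two'' law. \emph{Proceedings of the American Mathematical Society}, 61:262--264, 1976.

\bibitem[Glaeser(1963)]{Glaeser1963}
G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13:203--210, 1963.

\bibitem[Grigelionis(1963)]{Grigelionis1963}
B.~Grigelionis. On the convergence of sums of random step processes to a Poisson process. \emph{Theory of Probability and its Applications}, 8:177--182, 1963.

\bibitem[H\'ajek(1958)]{Hajek1958}
J.~H\'ajek. On a property of normal distributions of any stochastic process. \emph{Czechoslovak Mathematical Journal}, 8:610--618, 1958.

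\bibitem[Han and Niles-Weed(2024)]{HanNilesWeed2024}
Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

\bibitem[Jiao et~al.(2025)]{Jiao2025}
S.~Jiao, Y.~Wu and J.~Xu. The broken sample problem revisited: Proof of a conjecture by Bai--Hsing and high-dimensional extensions. arXiv:2503.14619, 2025.

\bibitem[Kakutani(1948)]{Kakutani1948}
S.~Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49:214--224, 1948.

\bibitem[Kato(1970)]{Kato1970}
T.~Kato. A characterization of holomorphic semigroups. \emph{Proceedings of the American Mathematical Society}, 25:495--498, 1970.

\bibitem[Last and Penrose(2017)]{LastPenrose2017}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Le~Cam(1960)]{LeCam1960}
L.~Le~Cam. An approximation theorem for the Poisson binomial distribution. \emph{Pacific Journal of Mathematics}, 10:1181--1197, 1960.

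\bibitem[van Lieshout(2020)]{Lieshout2020}
M.N.M.~van Lieshout. Infill asymptotics and bandwidth selection for kernel estimators of spatial intensity functions. \emph{Methodology and Computing in Applied Probability}, 22:995--1008, 2020.

\bibitem[van Lieshout and Lu(2022)]{LieshoutLu2022}
M.N.M.~van Lieshout and C.~Lu. Infill asymptotics for logistic regression estimators for spatio-temporal point processes. arXiv:2208.12080, 2022.

\bibitem[Ornstein and Sucheston(1970)]{Ornstein1970}
D.~Ornstein and L.~Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Annals of Mathematical Statistics}, 41:1631--1639, 1970.

\bibitem[Roos(2010)]{Roos2010}
B.~Roos. Closeness of convolutions of probability measures. \emph{Bernoulli}, 16:23--50, 2010.

\bibitem[Stein(1999)]{Stein1999}
M.L.~Stein. \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer, 1999.

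\bibitem[Waagepetersen(2008)]{Waagepetersen2008}
R.~Waagepetersen. Estimating functions for inhomogeneous spatial point processes with incomplete covariate data. \emph{Biometrika}, 95:351--363, 2008.

\bibitem[Zhang(2004)]{Zhang2004}
H.~Zhang. Inconsistent estimation and asymptotically equal interpolations in model-based geostatistics. \emph{Journal of the American Statistical Association}, 99:250--261, 2004.

\end{thebibliography}

\end{document}
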